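# Limits of Regional Stability Guarantees with Dynamic O'Shea-Zames-Falb Multipliers for Saturated Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which initial states of an exponentially unstable discrete-time plant of order $n$ with one saturated input can be certified by merging the generalized sector condition with O'Shea-Zames-Falb multipliers, if the linear dynamic controller may be chosen freely. For causal multipliers of finite length, we determine this set exactly. It exceeds the one for the sector condition alone by a factor of at most $6+\ln n$. For noncausal multipliers with a terminal cost, the factor is at most $30+7\ln(n/\varepsilon)$ if all poles have modulus at least $1+\varepsilon$, where $\varepsilon\in(0,1]$. For a family of plants with $\varepsilon=1$, logarithmic growth is attained, and yet the test misses the null controllable region by a factor of order $\sqrt n$.

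## 1. INTRODUCTION

This paper deals with a discrete-time plant
$$\chi_{t+1}=F\chi_t+gu_t \tag{1}$$
whose scalar input is limited to $[-1,1]$. Throughout, $(F,g)\in\mathbb R^{n\times n}\times\mathbb R^n$ is controllable and all eigenvalues of $F$ have modulus at least $1+\varepsilon$, where $\varepsilon\in(0,1]$. A linear dynamic controller with output $z$ and $u=\mathrm{sat}(z)$ leads to a system
$$x_{t+1}=Ax_t+Bw_t,\qquad z_t=Cx_t,\qquad u_t=z_t-w_t \tag{2}$$
in feedback with the deadzone $w_t=z_t-\mathrm{sat}(z_t)$.

Regions of attraction of such loops are commonly estimated with a quadratic Lyapunov function and the generalized sector condition (Gomes da Silva and Tarbouriech, 2005). For design, quadratic tests of this kind have a well-known limitation. Any ellipsoid they certify can also be made invariant by a linear feedback which never saturates on it (Kiyama and Iwasaki, 2000; Hu and Lin, 2001; Hu et al., 2002).

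Integral quadratic constraints (IQCs) capture more information about the deadzone, and they are used for saturated loops by Fang et al. (2008) and Zhang and Wu (2026), among others. Building on Scherer and Veenman (2018), Scherer (2023) combines the generalized sector condition with O'Shea-Zames-Falb (OZF) multipliers and a terminal cost in one dissipation inequality. For a fixed controller, his example shows that the certified ellipsoid grows.

We ask whether this benefit survives if the controller is optimized as well, and how large it can be. Let $\mathcal K_s\subset\mathcal K_c\subset\mathcal K$ be the sets of plant states that can be certified, for some controller, with the sector condition alone, with causal OZF multipliers, and with the full test, respectively. We compute $\mathcal K_s$ and $\mathcal K_c$ exactly and prove
$$\mathcal K_c\subset(6+\ln n)\,\mathcal K_s,\qquad \mathcal K\subset\big(30+7\ln(n/\varepsilon)\big)\,\mathcal K_s .$$
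Neither bound depends on the order of the controller or on the length of the multiplier. Conversely, we exhibit plants with $\varepsilon=1$ for which a multiplier with a single delayed term gains a factor of more than $(\ln n)/32$. Hence dynamic multipliers do overcome the classical limitation, and for fixed $\varepsilon$ the largest possible gain grows like $\ln n$. We do not know whether $\varepsilon$ can be removed from the second bound.

The formula for $\mathcal K_s$ is a frequency-domain version of the classical limitation. To our knowledge, the results on $\mathcal K_c$ and $\mathcal K$ are new. The conservatism of OZF multipliers is also studied by Kharitenko and Scherer (2024) and Kharitenko (2026), but for global stability of a given loop, which is impossible for (1).

Section 2 recalls the test and introduces a norm that is adapted to the plant. Causal multipliers are treated in Section 3 and general ones in Section 4. Section 5 contains the lower bounds and a planar example.

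**Notation.** A square matrix is doubly hyperdominant (d.h.d.) if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. The all-ones vector is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and the subscript $+$ marks the successor of a state. For a rational function $h(\zeta)$, $\|h\|_p$ is the $L^p$-norm on the unit circle $\mathbb T$ with normalized arc length. We call $h$ stable if it is real, proper and has all poles in the open unit disk. Then $h=\sum_{k\ge0}h_k\zeta^{-k}$, and the map $h\mapsto h(F)=\sum_{k\geq 0} h_kF^{-k}$ is linear and multiplicative.

## 2. On Certifiable States

We call (2), of any order, a *loop around the plant* if it comes with a matrix $\Pi$ such that
$$\Pi(A+BC)=F\Pi,\qquad \Pi B=-g .$$
This just says that $\chi=\Pi x$ obeys (1). It covers linear dynamic controllers with or without anti-windup terms, as well as plants of which (1) is only the unstable part.

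Let us recall the test of Scherer (2023). The width and slope of the deadzone are scaled to one. We take the rate $\rho=1$ and no performance weights; Remark 9 shows that this is no restriction.

Fix $\nu_1,\nu_2\in\mathbb N_0$, coefficients $\lambda_{-\nu_2},\dots,\lambda_{\nu_1}$ (all others being zero) and $E\in\mathbb R^{\nu_2\times\nu_1}$. A filter with state $\xi_t$ and $\xi_0=0$ stores the last $\nu_1$ values of $u$ and the last $\nu_2$ values of $w$. The running cost, written in terms of the filter output $v$, and the terminal cost are
$$v_t^\top Pv_t=2w_t\sum_{k=0}^{\nu_1}\lambda_ku_{t-k}+2u_t\sum_{k=1}^{\nu_2}\lambda_{-k}w_{t-k},$$
$$\xi_t^\top Z\xi_t=2\,(w_{t-\nu_2},\dots,w_{t-1})\,E\,(u_{t-\nu_1},\dots,u_{t-1})^\top .$$
The pair $(\lambda,E)$ is *admissible* if $\sum_k\lambda_k\ge0$ and if the Toeplitz matrix $(\lambda_{i-j})$ of size $\nu_1+1+\nu_2$, with $E$ subtracted from its lower right corner, is d.h.d. By Scherer (2023, Theorem 7), this implies
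$$\sum_{t=0}^{T-1}v_t^\top Pv_t\ge\xi_T^\top Z\xi_T\quad\text{for all }T\in\mathbb N \tag{3}$$
whenever $z$ is an arbitrary sequence and $w_t=\phi(z_t)$, where $\phi(0)=0$ and $\phi$ has slopes in $[0,1]$.

With $\eta=\mathrm{col}(\xi,x)$, a *certificate* consists of an admissible pair, a symmetric matrix $\mathcal X$, a number $\mu\ge0$ and a scalar output $y=Hx$ such that
$$\eta_+^\top\mathcal X\eta_+-\eta^\top\mathcal X\eta+v^\top Pv+2\mu w(u-y)<0\quad\text{for all }(\eta,w)\ne0, \tag{4}$$
$$y^2<\eta^\top\mathcal X\eta+\xi^\top Z\xi\quad\text{for all }\eta\ne0. \tag{5}$$
Let $X$ be the $x$-block of $\mathcal X$. Then the state of the saturated loop converges to zero if $x_0^\top Xx_0\le1$ (Scherer, 2023, Corollary 9).

**Definition 1.** The set $\mathcal K$ consists of all $\Pi x_0$ with $x_0^\top Xx_0\le 1$, for all loops around the plant and all their certificates. The restriction $\nu_2=0$ defines $\mathcal K_c$, and the restriction $\nu_1=\nu_2=0$, $\lambda_0=0$ defines $\mathcal K_s$.

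These sets lie in the null controllable region $\mathcal N$, which consists of the states that can be driven to zero asymptotically with $|u_t|\le1$.

Certificates with $\mu=0$ only contribute the origin. Indeed, take $w=z$, so that $u=0$. Summing (4) and using (3) and (5) shows that $\eta_t$ is bounded. Thus $F^t\Pi x_0$ is bounded, which forces $\Pi x_0=0$. We therefore assume $\mu>0$ from now on. We also write $\Pi\eta:=\Pi x$.

For $c\in\mathbb R^n$, let
$$G_c(\zeta):=c^\top(\zeta I-F)^{-1}g=\sum_{j\ge0}\gamma_j\zeta^j,\qquad\gamma_j=-c^\top F^{-j-1}g,$$
where the series converges for $|\zeta|<1+\varepsilon$. By controllability, $c\mapsto\|G_c\|_\infty$ is a norm. Its dual norm and the corresponding open unit ball are
$$\|\chi\|_*:=\max\{c^\top\chi:\ \|G_c\|_\infty\le1\},\qquad\mathcal B:=\{\chi:\ \|\chi\|_*<1\}.$$
The induced matrix norm is denoted by $\|\cdot\|_*$ as well.

**Lemma 2.**

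(a) *Let $\mathcal T$ be a contraction on a Euclidean space with norm $|\cdot|$. Let the linear map $\Gamma$ and the linear functional $K$ satisfy $\Gamma\mathcal T=F\Gamma+gK$. Then $\|\Gamma\eta\|_*\le|K|\,|\eta|$ for all $\eta$.*

(b) *If $h$ is stable and strictly proper, then $\|h(F)g\|_*\le\|h\|_1$.*

**Proof.** (a) Iterating $\Gamma=F^{-1}\Gamma\mathcal T-F^{-1}gK$ gives $\Gamma=-\sum_{j\ge0}F^{-j-1}gK\mathcal T^j$, that is, $c^\top\Gamma=KG_c(\mathcal T)$. By the inequality of von Neumann (1951), the operator norm of $G_c(\mathcal T)$ is at most $\|G_c\|_\infty$.

(b) The number $c^\top h(F)g=-\sum_{k\ge1}h_k\gamma_{k-1}$ is the mean of $-\zeta h(\zeta)G_c(\zeta)$ over $\mathbb T$. ∎

Next we bound the powers of $F^{-1}$. This amounts to estimating Taylor sections of bounded analytic functions, whose norms can grow logarithmically with their length (Landau, 1913). To replace the length by $n$, we integrate by parts as LeVeque and Trefethen (1984) do for the Kreiss matrix theorem. We use the lemma of Spijker (1991): a rational function $G$ of degree at most $n$ without poles on $\mathbb T$ has total variation at most $2\pi n\|G\|_\infty$ on $\mathbb T$.

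**Lemma 3.** *We have $\|F^{-k}\|_*\le6+\ln n$ for all $k\in\mathbb N_0$, and*
$$\Big(\sum_{k\ge1}\|F^{-k}\|_*^2\Big)^{1/2}\le32\,(n/\varepsilon)^{3/2}. \tag{6}$$

**Proof.** Let $k\ge1$ and $G=G_c$ with $\|G\|_\infty\le1$. Replacing $c^\top$ by $c^\top F^{-k}$ turns $G$ into $\sum_{j\ge k}\gamma_j\zeta^{j-k}$. By duality, it suffices to bound this function on $\mathbb T$.

With $\kappa=k-\frac12$ and the Dirichlet kernel $D(\omega)=\sin(\kappa\omega)/\sin(\omega/2)$, we have
$$\sum_{j<k}\gamma_je^{ij\varphi}=\frac1{2\pi}\int_{-\pi}^{\pi}G(e^{i(\varphi+\omega)})D(\omega)\,d\omega .$$
Set $\omega_0=\min\{\pi,\pi n/\kappa\}$. Since $|D(\omega)|\le\min\{2\kappa,\pi/|\omega|\}$, the range $|\omega|\le\omega_0$ contributes at most $1+\ln(2n)$.

If $\omega_0<\pi$, the second mean value theorem gives
$$\Big|\int_{\omega_0}^{\omega}D\Big|\le\frac{2}{\kappa\sin(\omega_0/2)}\le\frac2n\quad\text{for }\omega\in[\omega_0,\pi].$$
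By partial integration and Spijker's lemma, the two remaining intervals together contribute at most $\frac1{2\pi}\cdot\frac2n(2+2\pi n)\le2+\frac2\pi$. Adding $\|G\|_\infty\le1$ leads to $\|F^{-k}\|_*\le4+\frac2\pi+\ln(2n)<6+\ln n$.

For (6), let $f_1,\dots,f_n$ be the eigenvalues of $F$ and put $s=1+\varepsilon/(4n)$. The function $G(\zeta)\prod_j(\zeta-f_j)/(1-\bar f_j\zeta)$ is analytic on $|\zeta|\ge1$, including infinity. By the maximum principle, it is bounded by one there. For $|\zeta|=s$, the identity $1-f_j\bar\zeta=\bar\zeta(\zeta-f_j)+1-s^2$ yields
$$\frac{|1-\bar f_j\zeta|}{|\zeta-f_j|}\le s+\frac{s^2-1}{1+\varepsilon-s}\le1+\frac1{4n}+\frac3{4n}.$$
Hence $|G|\le(1+1/n)^n<3$ on this circle, and $|\gamma_j|\le3s^{-j}$ by Cauchy's estimate. It follows that $\|F^{-k}\|_*\le3s^{1-k}/(s-1)$. Since $s^2\le s+1$, the sum of the squares is at most $9(s-1)^{-3}=576(n/\varepsilon)^3$. ∎

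## 3. Static and Causal Multipliers

We first show that every point of $\mathcal B$ lies in an ellipsoid which is invariant under a linear feedback without saturation.

**Lemma 4.** *For every $\chi\in\mathcal B$ there exist $Y\succ0$ and $K$ such that $F_K:=F+gK$ satisfies*
$$F_K^\top YF_K\prec Y,\qquad K^\top K\prec Y,\qquad\chi^\top Y\chi<1 .$$

**Proof.** Let $b(\zeta)=(\zeta I-F)^{-1}g$. The convex hull of $\{\mathrm{Re}(\varphi\, b(\zeta)):\varphi,\zeta\in\mathbb T\}$ is compact and has the support function $\|G_c\|_\infty$. It thus equals the closure of $\mathcal B$. Therefore $\chi$ is a finite sum $\sum_j\alpha_j\mathrm{Re}(\varphi_jb(\zeta_j))$ with $\alpha_j\ge0$ and $\sum_j\alpha_j<1$.

Let $\sigma$ be the measure on $\mathbb T$ with atoms $\alpha_j$ at $\zeta_j$, plus a positive multiple of arc length which is so small that the total mass $s$ is less than one. Define
$$M=\begin{pmatrix}Q&p\\p^\top&s\end{pmatrix}:=\mathrm{Re}\int\begin{pmatrix}b\\1\end{pmatrix}\begin{pmatrix}b\\1\end{pmatrix}^{*}d\sigma .$$
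Then $M\succ0$, because $G_c$ is constant only for $c=0$. From $Fb+g=\zeta b$ we get $(F\ \ g)M(F\ \ g)^\top=Q$. With $K=p^\top Q^{-1}$, this reads
$$Q=F_KQF_K^\top+(s-KQK^\top)gg^\top,\qquad KQK^\top<s<1 .$$
Since $(F_K,g)$ is controllable, $F_K$ is Schur stable. The Cauchy-Schwarz inequality gives $(c^\top\chi)^2\le s\,c^\top Qc$ for all $c$, and thus $\chi^\top Q^{-1}\chi<1$.

Now add to $Q$ a small positive multiple of the solution $Q_1\succ0$ of $Q_1-F_KQ_1F_K^\top=I$. This ensures $F_KQF_K^\top\prec Q$ and preserves $KQK^\top<1$ and $\chi^\top Q^{-1}\chi<1$. Then $Y=Q^{-1}$ has the required properties. ∎

Causal multipliers enter through the family $\mathcal R$ of all filters
$$R(\zeta)=\frac{r}{1-\sum_{k=1}^\nu m_k\zeta^{-k}},\qquad \nu\in\mathbb N_0,\quad r>0,\quad m_k\ge0,\quad r+\sum_{k=1}^\nu m_k\le1 .$$
Each of them is stable and has a nonnegative impulse response with sum $R(1)\le1$.

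**Theorem 5.** *We have*
$$\mathcal K_s=\mathcal B\qquad\text{and}\qquad\mathcal K_c=\bigcup_{R\in\mathcal R}R(F)\,\mathcal B .$$
*Every point of $R(F)\mathcal B$ can be certified with $\nu_1=\nu$ and a state-feedback controller of order $\nu$ that starts at rest.*

**Proof.** Let $\nu_1=\nu$ and $\nu_2=0$. Then $Z=0$, and admissibility means $\lambda_k\le0$ for $k\ge1$ and $\sum_k\lambda_k\ge0$. Hence the admissible choices with $\mu>0$ are exactly
$$\mu=\tau r,\qquad\lambda_0=\tau(1-r),\qquad\lambda_k=-\tau m_k\quad(k\geq 1)$$
with $\tau>0$ and $(r,m)$ as in the definition of $\mathcal R$. The set $\mathcal K_s$ corresponds to $\nu=0$ and $r=1$. If $\xi^k$ denotes the entry of $\xi_t$ which stores $u_{t-k}$, then
$$v^\top Pv+2\mu w(u-y)=2\tau w\Big(u-\sum_km_k\xi^k-ry\Big). \tag{7}$$

We need a change of coordinates. Running (1) backwards suggests the definition
$$\chi^{[k]}:=F^{-k}\chi-\sum_{i=1}^kF^{i-1-k}g\,\xi^i .$$
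Direct substitution shows $\chi^{[k]}_+=F\chi^{[k]}+g\xi^k$. Consequently, $\tilde\chi(\chi,\xi):=\frac1r\big(\chi-\sum_km_k\chi^{[k]}\big)$ satisfies
$$\tilde\chi_+=F\tilde\chi+\frac gr\Big(u-\sum_km_k\xi^k\Big),\qquad\tilde\chi(\chi,0)=R(F)^{-1}\chi . \tag{8}$$

*Necessity.* Take a certificate and $x_0$ with $x_0^\top Xx_0\le1$. By (5), $\mathcal X$ defines a Euclidean norm in which the functional $y$ has norm less than one. Choose $w$ as the linear function of $\eta$ for which $u=\sum_km_k\xi^k+ry$. Then (7) vanishes, and $\eta\mapsto\eta_+$ is a contraction by (4). Moreover, (8) becomes $\tilde\chi_+=F\tilde\chi+gy$. Lemma 2(a), applied at $\eta=\mathrm{col}(0,x_0)$, gives $R(F)^{-1}\Pi x_0\in\mathcal B$.

*Sufficiency.* Let $\chi_0=R(F)\tilde\chi_0$ with $\tilde\chi_0\in\mathcal B$, and take $Y,K$ for $\tilde\chi_0$ from Lemma 4. Let the controller state $x_c\in\mathbb R^\nu$ store the last $\nu$ values of $u$, in the same way as $\xi$. With $\tilde\chi=\tilde\chi(\chi,x_c)$, set
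$$y=K\tilde\chi,\qquad z=\sum_km_kx_c^k+ry .$$
Then (8) gives $\tilde\chi_+=F_K\tilde\chi-gw/r$.

In the coordinates $x=\mathrm{col}(\tilde\chi,x_c)$, the matrix $A$ is block lower triangular. Its diagonal blocks are $F_K$ and a companion matrix, which is Schur stable because $\sum_km_k<1$. If $Y_c\succ0$ is a small multiple of a Lyapunov matrix for the second block, then $X_1=\mathrm{diag}(Y,Y_c)$ satisfies $A^\top X_1A\prec X_1$. Fix $\tau$ so large that
$$x_+^\top X_1x_+-x^\top X_1x-\tau w^2$$
is negative definite in $(x,w)$.

The mismatch $\Delta=\xi-x_c$ obeys $\Delta_+=J\Delta$ with a nilpotent shift $J$. The expression (7) equals
$$-2\tau w^2-2\tau w\,m^\top\Delta\le-\tau w^2+\tau(m^\top\Delta)^2 .$$
Let $X_2\succ0$ solve $X_2-J^\top X_2J=I+\tau mm^\top$. Then $\eta^\top\mathcal X\eta:=x^\top X_1x+\Delta^\top X_2\Delta$ satisfies (4), and $K^\top K\prec Y$ implies (5). For $\xi=x_c=0$ and $\chi=\chi_0$, its value is $\tilde\chi_0^\top Y\tilde\chi_0<1$. ∎

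In effect, the multiplier certifies that the filter $R$ preserves the amplitude bound on $y$. Since $R(F)$ is a combination of the powers $F^{-k}$ with nonnegative weights of sum at most one, Lemma 3 has the following consequence.

**Corollary 6.** *Independently of $\varepsilon$, we have $\mathcal K_c\subset(6+\ln n)\,\mathcal K_s$.*

## 4. General Multipliers with Terminal Cost

The necessity argument above breaks down for $\nu_2>0$. The supply rate no longer has the factor $w$ as in (7), the matrix $\mathcal X$ may be indefinite, and the quadratic form in (5) differs from the one in (4).

We instead test the certificate against constant gains. Some of the resulting linear loops are unstable, but the growth of the storage function is confined to the single direction seen by $y$. Damping this direction leads to the following key representation.

**Lemma 7.** *Let $\chi\in\mathcal K$. For every $\theta>0$ there exist stable and strictly proper $p,q$ with*
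$$\chi=p(F)\chi+q(F)g,\qquad\|p\|_2^2\le\theta,\qquad\|q\|_2^2\le1+\frac1\theta . \tag{9}$$

**Proof.** Let $\chi=\Pi x_0$ with $x_0^\top Xx_0\le1$ for some certificate. Set $w=\delta z$ with $\delta=\theta/(\mu+\theta)\in(0,1)$, so that $\mu w=\theta u$.

*Step 1: A Euclidean norm for this gain.* Drive the filter by an arbitrary sequence $z$ and $w=\delta z$. Let $\Xi$ be the subspace of states that are reachable from zero. On $\Xi$, define the required supply (Willems, 1972)
$$S(\xi):=\inf\Big\{\sum_{t=0}^{T-1}v_t^\top Pv_t:\ T\in\mathbb N,\ \xi_0=0,\ \xi_T=\xi\Big\}.$$
By (3), $S(\xi)\ge\xi^\top Z\xi$. For each fixed $T\ge\dim\Xi$, the infimum is the finite partial minimum of a quadratic form, and hence quadratic in $\xi$. These forms decrease with $T$, since inputs can be preceded by zeros. Thus their limit $S$ is a quadratic form. By definition, $S(\xi_+)\le S(\xi)+v^\top Pv$.

On the space of all $\eta=\mathrm{col}(\xi,x)$ with $\xi\in\Xi$, put $|\eta|^2:=\eta^\top\mathcal X\eta+S(\xi)$. By (5), this is a Euclidean norm, and there is a unit vector $e$ with $y(\eta)^2\le\langle e,\eta\rangle^2$ for all $\eta$. Moreover, $|\mathrm{col}(0,x_0)|\le1$. The space is invariant under the closed-loop map $\mathcal T:\eta\mapsto\eta_+$. From (4) and $2u(u-y)\ge u^2-y^2$, we obtain
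$$|\mathcal T\eta|^2+\theta u(\eta)^2\le|\eta|^2+\theta\langle e,\eta\rangle^2,\qquad\Pi\mathcal T\eta=F\Pi\eta+gu(\eta). \tag{10}$$

*Step 2: Damping the direction $e$.* Let $\beta=\theta/(1+\theta)$. Consider the auxiliary system with input $a$ and outputs $d,u$ given by
$$d_t=a_t-\langle e,\eta_t\rangle,\qquad\eta_t'=\eta_t+\beta d_te,\qquad\eta_{t+1}=\mathcal T\eta_t',\qquad u_t=u(\eta_t').$$
With $s=\langle e,\eta_t\rangle$, we compute
$$|\eta_t'|^2+\theta\langle e,\eta_t'\rangle^2=|\eta_t|^2-s^2+(1+\theta)(s+\beta d_t)^2=|\eta_t|^2+\theta a_t^2-\beta d_t^2 .$$
Hence (10) implies the dissipation inequality
$$|\eta_{t+1}|^2+\beta d_t^2+\theta u_t^2\le|\eta_t|^2+\theta a_t^2 . \tag{11}$$

If $a$ has finite support, then $\eta$ is bounded and $d,u$ are square summable. Their transforms $\hat d=\sum_td_t\zeta^{-t}$ and $\hat u=\sum_tu_t\zeta^{-t}$ are rational, and therefore stable. With $b=\beta F\Pi e$, we also have $\Pi\eta_{t+1}=F\Pi\eta_t+bd_t+gu_t$. Multiplying by $F^{-t}$ and summing gives
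$$F\Pi\eta_0+\hat d(F)b+\hat u(F)g=0. \tag{12}$$

*Step 3: Elimination of $b$.* Let $(\hat d_1,\hat u_1)$ be the response to $\eta_0=\mathrm{col}(0,x_0)$ and $a=0$. Let $(\hat d_2,\hat u_2)$ be the response to $\eta_0=0$ and a unit impulse, that is, the transfer function of the auxiliary system. Then (11) yields an energy bound and a gain bound:
$$\beta\|\hat d_1\|_2^2+\theta\|\hat u_1\|_2^2\le1,\qquad\beta|\hat d_2|^2+\theta|\hat u_2|^2\le\theta\ \text{ on }\mathbb T .$$
Multiply (12) for the first response by $\hat d_2(F)$, multiply (12) for the second by $\hat d_1(F)$, and subtract. The result is the identity in (9) with
$$p=1-\hat d_2,\qquad q=\zeta^{-1}(\hat d_1\hat u_2-\hat d_2\hat u_1).$$
Since $\hat d_2(\infty)=1$, the function $p$ is strictly proper and $\|p\|_2^2=\|\hat d_2\|_2^2-1\le\theta/\beta-1=\theta$. On $\mathbb T$, the Cauchy-Schwarz inequality gives
$$|q|^2\le\big(\beta|\hat d_1|^2+\theta|\hat u_1|^2\big)\,\frac{\theta|\hat u_2|^2+\beta|\hat d_2|^2}{\beta\theta}\le\frac{\beta|\hat d_1|^2+\theta|\hat u_1|^2}{\beta}.$$
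Integration shows $\|q\|_2^2\le1/\beta=1+1/\theta$. ∎

Using a single value of $\theta$ in (9), together with (6), would only give a bound on $\|\chi\|_*$ that is polynomial in $n/\varepsilon$. The logarithm results from combining a geometric sequence of gains, in analogy to dyadic decompositions in real interpolation theory.

**Theorem 8.** *If all eigenvalues of $F$ have modulus at least $1+\varepsilon$ with $\varepsilon\in(0,1]$, then*
$$\mathcal K\subset\big(30+7\ln(n/\varepsilon)\big)\,\mathcal K_s .$$

**Proof.** Let $\chi\in\mathcal K$, and take $p_j,q_j$ from Lemma 7 for $\theta_j=16^{-j}$, $j\in\mathbb N_0$. Apply $p_j(F)$ to the identity (9) with index $j+1$, apply $p_{j+1}(F)$ to the one with index $j$, and subtract. This gives
$$(p_j-p_{j+1})(F)\chi=h_j(F)g,\qquad h_j:=p_jq_{j+1}-p_{j+1}q_j .$$
By the Cauchy-Schwarz inequality,
$$\|h_j\|_1\le\sqrt{\theta_j+16}+\sqrt{\theta_{j+1}+1/16}\le\sqrt{17}+\sqrt{1/8}<\tfrac92 .$$
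For every $N\in\mathbb N$, telescoping leads to
$$\chi=q_0(F)g+\sum_{j=0}^{N-1}h_j(F)g+p_N(F)\chi .$$
Choose $N=\lceil\frac72+\frac34\log_2(n/\varepsilon)\rceil$. By (6) and $\|p_N\|_2\le4^{-N}$, we get
$$\|p_N(F)\|_*\le4^{-N}\cdot32(n/\varepsilon)^{3/2}\le\tfrac14 .$$
Lemma 2(b) and $\|q_0\|_1\le\sqrt2$ now imply $\frac34\|\chi\|_*\le\sqrt2+\frac92N$. Therefore
$$\|\chi\|_*\le2+6N\le29+\tfrac92\log_2(n/\varepsilon)<30+7\ln(n/\varepsilon).$$
The claim follows from $\mathcal K_s=\mathcal B$. ∎

The proof of Lemma 7 uses (3) only for constant gains in $[0,1]$, and it never uses the structure of $P$, $Z$ or the filter. Lemma 7 and Theorem 8 thus hold for any finite-dimensional linear filter and any IQC with terminal cost that is valid for these gains, even if $y$ also depends on $\xi$. In particular, they cover the full-block multipliers with which Kharitenko (2026) improves on the OZF test.

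**Remark 9.** The test of Scherer (2023) also admits performance weights and a rate $\rho\in(0,1)$. Neither enlarges the three sets. The weights only make the inequalities more restrictive. For $\rho<1$, the matrices $A,B$ in (4) are divided by $\rho$, admissibility includes $\sum_k\lambda_k\rho^k\ge0$, and (3) still holds for constant gains. Our upper bounds then follow if $\eta\mapsto\eta_+$ is replaced by $\eta\mapsto\rho\eta_+$, which restores the plant equation and does not increase any norm. In the necessity part of Theorem 5, one also replaces $\xi^k$ by $\rho^{-k}\xi^k$ and $m_k$ by $\rho^km_k$.

## 5. Sharpness and an Illustrative Example

Let $n\ge2$ be a power of two and $\Lambda=2^n$. With coordinates $\chi^0,\dots,\chi^{n-1}$, consider the plant
$$\chi^i_+=\chi^{i+1}\quad(0\le i<n-1),\qquad\chi^{n-1}_+=\Lambda\chi^0-(\Lambda-1)u. \tag{13}$$
It is controllable and satisfies $F^n=\Lambda I$. All poles have modulus two, so we can take $\varepsilon=1$.

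Once every $n$ steps, each entry $s$ of the state is replaced by $\Lambda s-(\Lambda-1)u$. If $|s|\ge1$, no admissible input reduces its modulus. If $|s|<1$, the feedback $u=\mathrm{sat}(\Lambda\chi^0/(\Lambda-1))$ either maps $s$ to zero or multiplies $1-|s|$ by $\Lambda$. Hence $\mathcal N=(-1,1)^n$, and this cube is the true region of attraction of one static saturated feedback.

**Theorem 10.** *For the plant (13), the following holds.*

(a) *The set $\mathcal K_c$ is not contained in $\frac{\ln n}{32}\mathcal K_s$, whereas $\mathcal K\subset(30+7\ln n)\mathcal K_s$.*

(b) *We have $\frac{3}{5\sqrt n}\mathcal N\subset\mathcal K_s$, whereas $\frac7{\sqrt n}\mathcal N$ is not contained in $\mathcal K$.*

**Proof.** With $c(\zeta)=\sum_{i=0}^{n-1}c_i\zeta^i$, we have $G_c(\zeta)=c(\zeta)(\Lambda-1)/(\Lambda-\zeta^n)$. Since $\Lambda\ge4$, this implies
$$\tfrac35|c(\zeta)|\le|G_c(\zeta)|\le|c(\zeta)|\quad\text{on }\mathbb T. \tag{14}$$

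(a) The second claim is Theorem 8. For the first, $c^\top\mathbf 1=G_c(1)$ shows $\|\mathbf 1\|_*\le1$. Let $k=n/2$ and $R(\zeta)=1/(2-\zeta^{-k})\in\mathcal R$. By Theorem 5, $tR(F)\mathbf 1\in\mathcal K_c$ for $0\le t<1$.

Solving $(2I-F^{-k})\chi=\mathbf 1$ shows that the first $k$ entries of $\chi=R(F)\mathbf 1$ equal $\frac{2\Lambda+1}{4\Lambda-1}$ and the last $k$ entries equal $\frac{3\Lambda}{4\Lambda-1}$. The jump between these values is at least $\frac15$. For $c_i=1/(2i-n+1)$, we thus get
$$c^\top\chi\ge\frac15\sum_{j=1}^k\frac1{2j-1}\ge\frac{\ln(n+1)}{10}.$$

On the other hand, $|c(e^{2i\omega})|=2|\psi(\omega)|$ with the Fourier section of a square wave
$$\psi(\omega)=\sum_{j=1}^k\frac{\sin((2j-1)\omega)}{2j-1},\qquad\psi'(\omega)=\frac{\sin(2k\omega)}{2\sin\omega}.$$
On $[0,\pi/2]$, the lobes of $\psi'$ alternate in sign and decrease in area. Hence $0\le\psi\le\psi(\pi/(2k))\le\pi/2$ on this interval. By symmetry and (14), $\|G_c\|_\infty\le\pi$. We conclude that $\|\chi\|_*\ge\ln(n+1)/(10\pi)>(\ln n)/32$, and it remains to take $t$ close to one.

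(b) By (14), $\|G_c\|_\infty\ge\frac35\|c\|$. Thus $\|\chi\|_*\le\frac53\|\chi\|$, which proves the first claim.

For the second, let $e_0$ be the unit vector of the coordinate $\chi^0$. For stable $h$, the $i$-th entry of $h(F)e_0$ is $\sum_{j\ge0}\Lambda^{-j}h_{i+jn}$. Therefore
$$\|h(F)e_0\|\le\kappa\|h\|_2,\qquad\kappa:=(1-\Lambda^{-2})^{-1/2}<1.04 .$$
Since $g=-(1-\Lambda^{-1})Fe_0$ and $(1-\Lambda^{-1})\kappa\le1$, we also get $\|q(F)g\|\le\|q\|_2$ for stable and strictly proper $q$.

Because $n$ is a power of two, there exists $\varsigma\in\{-1,1\}^n$ such that $\hat\varsigma=\sum_{i=0}^{n-1}\varsigma_i\zeta^{-i}$ satisfies $\|\hat\varsigma\|_\infty\le\sqrt{2n}$. These are the Rudin-Shapiro signs (Rudin, 1959). Suppose that $t\varsigma=t\hat\varsigma(F)e_0$ belongs to $\mathcal K$ for some $t>0$. Lemma 7 with $\theta=\frac18$ gives
$$t\sqrt n\le t\kappa\|p\hat\varsigma\|_2+\|q\|_2\le\tfrac\kappa2\,t\sqrt n+3 .$$
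Hence $t\sqrt n\le6.25$. The point $6.5\,\varsigma/\sqrt n$ thus lies in $\frac7{\sqrt n}\mathcal N$ but not in $\mathcal K$. ∎

Part (b) only relies on Lemma 7, and so it applies to all IQCs described after Theorem 8. The loss of order $\sqrt n$ is entirely due to the test, since a static feedback stabilizes all of $\mathcal N$.

The constant in part (a) is small, but a substantial gain already occurs in the plane. Take
$$F=\mathrm{diag}(f_1,f_2)=\mathrm{diag}(10,\ 1.01),\qquad g=(I-F)\mathbf 1,\qquad R(\zeta)=\frac{0.1}{1-0.9\,\zeta^{-1}} .$$
Again $\|\mathbf 1\|_*\le1$. By Theorem 5, all points $t\chi$ with $0\le t<1$ and $\chi=R(F)\mathbf 1=\mathrm{col}(\frac{10}{91},\frac{101}{110})$ can be certified with a first-order controller and $\nu_1=1$.

The $i$-th entry $(f_i-1)/(f_i-\zeta)$ of $(\zeta I-F)^{-1}g$ maps $\mathbb T$ onto the circle with center $f_i/(f_i+1)$ and radius $1/(f_i+1)$. For $c=\mathrm{col}(-1-1/f_1,\ 1+1/f_2)$, the two centers cancel in $G_c$. This gives
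$$\|G_c\|_\infty\le\frac1{f_1}+\frac1{f_2}<1.091,\qquad c^\top\chi=\frac{201}{110}-\frac{11}{91}>1.706 ,$$
and therefore $\|\chi\|_*>1.56$. Along this ray, the first-order design reaches more than 56% further than the generalized sector condition does with any linear controller of any order.

## 6. Conclusions

For exponentially unstable single-input plants, dynamic OZF multipliers can certify initial states that the generalized sector condition cannot certify for any linear controller. For causal multipliers, we have described these states exactly, and the largest gain over all plants of order $n$ grows like $\ln n$. Noncausal multipliers and terminal costs do not change this order as long as the distance of the poles from the unit circle is at least a fixed negative power of $n$. The removal of this restriction, an exact description of $\mathcal K$, and the extension to several inputs remain open.
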